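# Learning Rank $U$-Statistics with Two Rounds of Labels: The Minimax Price of Independent Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Active inference for $U$-statistics labels units independently, with probabilities chosen to minimize a first-order asymptotic variance. We determine how much this loses when the predictions are accurate. Suppose the predictions have a bounded density and root mean squared error at most $\delta$. Let $b$ be the label budget and $M=\min\{b,1/(\delta b)\}$. For every nontrivial rank kernel of every order, including those of Wilcoxon, Kendall and Spearman, the minimax mean squared error has order $(1+M)\delta^2/b$ under independent sampling, $\log(2+M)\delta^2/b$ under the best one-round design, and $\delta^2/b$ under sequential designs. Two rounds attain the last rate, with an unbiased estimator that does not use $\delta$ and keeps the asymptotic variance of the existing method. The lower bounds cover all estimators and hold even when the prediction is the true regression function. For the kernels $|y-y'|^\alpha$, independent sampling is rate optimal at all budgets exactly when $\alpha\ge1/4$.

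## 1 Introduction

Many nonparametric summaries are expectations of a symmetric function of several observations. Given i.i.d. data $Z_i=(X_i,Y_i)$, $i\in[n]$, and a symmetric kernel $h$ of order $r\ge2$, the target and its $U$-statistic (Hoeffding, 1948) are
$$
\theta^*=\mathbb E\,h(Z_1,\dots,Z_r),\qquad U(h)=\binom nr^{-1}\sum_I h_I .
$$
Here $I$ runs over the $r$-subsets of $[n]$, which we call tuples, and $h_I$ is the kernel evaluated on $I$.

When labels are expensive, we see every $X_i$ and a prediction $\hat Y_i$, but may query only $b$ labels on average. Let $\hat h$ be the kernel with predictions in place of labels, and put $\Delta=h-\hat h$. Wang, Huo, Peng and Zou (2026) draw independent indicators $\xi_i\sim\mathrm{Ber}(\pi(X_i))$ and use the augmented inverse probability weighted (AIPW) estimator
$$
U^\pi_{\rm AIPW}=U(\hat h)+H_\pi(\Delta),\qquad H_\pi(f)=\binom nr^{-1}\sum_I f_I\prod_{i\in I}\frac{\xi_i}{\pi(X_i)} .
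$$
They derive their sampling rule by minimizing the first-order variance due to labeling,
$$
\mathcal V(\pi)=\frac{r^2}{n}\,\mathbb E\Big[g(Z)^2\Big(\frac1{\pi(X)}-1\Big)\Big],\qquad g(Z_1)=\mathbb E[\Delta\mid Z_1].
$$

That analysis fixes the distribution and lets the budget grow. It leaves open whether independent sampling is the right design when a few labels are used to correct a very accurate predictor.

We show that it is not the right design for rank kernels, which include two of the three main examples of Wang et al. A predictor with error $\delta$ gets a comparison wrong mainly when the two predictions are within about $\delta$ of a tie. A uniform independent sample contains only about $\delta b^2$ such pairs. Our results turn this observation into exact rates.

- We find the minimax risk of independent, one-round and sequential labeling for every nontrivial rank kernel. Up to $b=\delta^{-1/2}$, independent sampling with any estimator is no better in order than using no labels. It then loses a factor of order $b$ in mean squared error.
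- We add a second round to the AIPW estimator. The result is unbiased, attains the sequential rate without knowing $\delta$, and satisfies a finite-sample version of the formula $\mathcal V(\pi)$.
- We show that the second round is necessary. One round loses a logarithmic factor when $\delta$ is known, and can lose a factor of order $b$ when it is not.
- For the kernels $|y-y'|^\alpha$, we locate the smoothness at which the loss disappears. In particular, the AIPW estimator of the Gini index is already rate optimal.

### 1.1 Related works

**$U$-statistics.** Kim et al. (2024) give efficient estimators and minimax lower bounds for semi-supervised $U$-statistics, where the labeled units are a random sample. Davy, Clémençon and Laclau (2026) study Poisson sampling of pairs, and our one-round designs are of that type. They compare Horvitz–Thompson estimators at an equal number of evaluated pairs. Our budget counts labels, so an independent sample receives all its pairs for free, and our lower bounds allow any estimator.

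**Active inference.** The framework is due to Zrnic and Candès (2024), building on Angelopoulos et al. (2023). Ma and Candès (2026) optimize independent sampling rules for general influence functions, including that of Kendall's $\tau$. Armstrong (2022) shows, for mean-type parameters, that dependent and sequential designs give no first-order improvement near a fixed distribution. Our separations are consistent with this, because they vanish once $b\ge1/\delta$.

**Borrowed techniques.** Our second round charges each tuple to its worst-predicted member. This adapts the degree-ordering device of Chiba and Nishizeki (1985), as used for sublinear estimation by Eden, Ron and Seshadhri (2017). Counting the dyadic scales that a query set can resolve comes from lower bounds for monotonicity testing (Ergün et al., 2000; Chakrabarty and Seshadhri, 2014). Priors that only sample collisions can distinguish are classical for quadratic functionals. So is a threshold at $1/4$ (Bickel and Ritov, 1988), although there it concerns the smoothness of the density rather than the kernel.

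## 2 Active Inference for Rank $U$-statistics

### 2.1 AIPW with accurate predictions

Write $X=(W,\hat Y)$, where $W$ collects any covariates that enter the kernel. A **rank kernel** is a symmetric measurable function $h((w_1,y_1),\dots,(w_r,y_r))$, with $|h|\le1$, that depends on the real labels only through
$$
\operatorname{sgn}(y_i-y_j)\quad\text{and}\quad\operatorname{sgn}(y_i+y_j),\qquad i<j .
$$
It is **nontrivial** if, for some $w_1,\dots,w_r$, it is not constant on the label vectors with $y_i\ne\pm y_j$ for all $i<j$.

After scaling, examples include:

- the Wilcoxon kernel $\mathbb I\{y_1+y_2>0\}$;
- Kendall's kernel $\operatorname{sgn}((w_1-w_2)(y_1-y_2))$;
- the kernels of Spearman's $\rho$ and Hoeffding's $D$;
- the pairwise logistic ranking loss with bounded features, at a fixed parameter.

For $0<\delta\le1$, let $\mathcal P_\delta$ be the set of laws of $(X,Y)$ such that
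$$
\hat Y\text{ has a density bounded by }1,\qquad \mathbb E(Y-\hat Y)^2\le\delta^2 .
$$
The value of the density bound only fixes the units. Throughout, $n\ge r$ and $1\le b\le n$. The constants $c,C>0$ and those in $\asymp$ depend only on $h$ unless stated otherwise.

On $\mathcal P_\delta$, the uniform rule has $\mathcal V(\pi)\le C\delta^2/b$ by Lemma A.1. The true labeling variance can be much larger, even with homoscedastic noise and a non-degenerate kernel.

**Proposition 2.1 (No sampling rule repairs AIPW).** *Let $h$ be the Wilcoxon kernel. Let $X=\hat Y$ be uniform on $[-\frac12,\frac12]$, and let $Y=\hat Y\pm\delta$ with an independent fair sign. If $b\le n/16$, every rule $\pi>0$ with $n\mathbb E\pi(X)\le b$ satisfies*
$$
\operatorname{Var}(U^\pi_{\rm AIPW})-\operatorname{Var}(U(h))\ \ge\ \frac{\delta}{400\,b^2}.
$$

This includes any oracle rule. The bound exceeds $\delta^2/b$ by a factor of order $1/(\delta b)$.

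### 2.2 Two-round $U$-statistic

Define the error of a unit and the margin of a tuple by
$$
D_i=|Y_i-\hat Y_i|,\qquad G_I=\tfrac12\min_{i\ne j\in I}\big||\hat Y_i|-|\hat Y_j|\big| .
$$
Margins are known before any label is queried. The **leader** of $I$ is its member with the largest $D_i$, with ties broken by index.

If $\Delta_I\ne0$, then $G_I$ is at most the error of the leader. A single label therefore tells us where to look for all the erroneous tuples that this unit leads. We use this for tuples of small margin, and ordinary weighting for the rest.

**Algorithm 1: Two-round active $U$-statistic**

*Input:* the pool, the kernel $h$, the budget $b$, a rule $\pi$, and $\epsilon\in(0,1]$.

1. Set $T=1/b$ and $p=\epsilon b/(rn)$.
2. *First round.* Label each unit with probability $\pi(X_i)$. Independently, make each unit an *anchor* with probability $p$, and label the anchors.
3. *Second round.* For each anchor $i$, form $\mathcal N_i=\{I\ni i:\ G_I\le\min(D_i,T)\}$. If this set is nonempty, draw $I_i$ uniformly from it and label its members.
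4. Return the following, where an empty $\mathcal N_i$ contributes zero:
$$
\widehat U=U(\hat h)+H_\pi\big(\Delta\,\mathbb I\{G>T\}\big)+\binom nr^{-1}\sum_{i\text{ anchor}}\frac{|\mathcal N_i|}{p}\,\Delta_{I_i}\,\mathbb I\{i\text{ leads }I_i\}.
$$

**Theorem 2.2 (Finite-sample variance).** *Let $h$ be a rank kernel, $P\in\mathcal P_\delta$, and $\pi\ge\rho b/n$ for some $\rho>0$. Algorithm 1 uses at most $n\mathbb E\pi(X)+\epsilon b$ labels in expectation, and $\mathbb E[\widehat U\mid Z_1,\dots,Z_n]=U(h)$. Moreover,*
$$
\operatorname{Var}(\widehat U)-\operatorname{Var}(U(h))\ \le\ \mathcal V(\pi)+\frac C\epsilon\Big(\delta+\frac1n\Big)\min\Big\{\frac\delta b,\frac1{b^2}\Big\},
$$
*and*
$$
\mathcal V(\pi)\le \frac{C\delta^2}{b},\qquad \mathbb E(\widehat U-U^\pi_{\rm AIPW})^2\le\frac{C}{\epsilon b^3}.
$$
*The constant $C$ depends only on $r$ and $\rho$.*

The trimming step of Wang et al. supplies the condition on $\pi$. If $b/n$ stays bounded below, the last inequality shows that $\widehat U$ and $U^\pi_{\rm AIPW}$ have the same $\sqrt n$ limit law, even for $\epsilon=b^{-1/2}$. For fixed $\epsilon$, the labeling variance is $O(\delta^2/b)$ simultaneously for all $\delta\ge1/n$.

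### 2.3 Minimax rates

We compare four nested classes of designs.

- **Independent:** units are labeled independently with probabilities $\pi(X_i)$, for a nonrandom function $\pi$.
- **One-round:** the labeled set is any randomized function of $X_1,\dots,X_n$.
- **Two-round:** a second labeled set may also depend on the first labels.
- **Sequential:** every query may depend on all earlier labels.

Each design must use at most $b$ labels in expectation under every $P\in\mathcal P_\delta$. Let $R_{\rm ind},R_{\rm one},R_{\rm two},R_{\rm seq}$ be the corresponding values of
$$
\inf_{\text{design},\ \hat\theta}\ \sup_{P\in\mathcal P_\delta}\mathbb E(\hat\theta-\theta^*)^2 .
$$
Estimators may be biased or randomized. To isolate the cost of labels, we let procedures know $\delta$ and the law of $X$. Our upper bounds use that law only through $\mathbb E\hat h$. Replacing $\mathbb E\hat h$ by $U(\hat h)$ adds the usual $O(1/n)$ term.

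**Theorem 2.3 (Minimax rates for rank kernels).** *Let $h$ be a nontrivial rank kernel, let $n\ge1/\delta$, and put $M=\min\{b,1/(\delta b)\}$. Then*
$$
R_{\rm ind}\asymp\frac{\delta^2}{b}(1+M),\qquad
R_{\rm one}\asymp\frac{\delta^2}{b}\log(2+M),\qquad
R_{\rm two}\asymp R_{\rm seq}\asymp\frac{\delta^2}{b}.
$$
*The lower bounds hold for every pool size. They remain true if $Y-\hat Y$ is required to be symmetric given $X$, so that $\hat Y=\mathbb E[Y\mid X]$.*

For $b\le\delta^{-1/2}$ we have $R_{\rm ind}\asymp\delta^2$, which the predictions achieve with no labels. Reducing that risk by a large constant factor thus takes order $\delta^{-1/2}$ independent labels, but only $O(1)$ labels in two rounds. For $b\ge1/\delta$, all four classes have the same rate.

**Learned rules.** The bound on $R_{\rm ind}$ also covers probabilities learned from a uniform pilot of budget at most $b$, provided they stay below $Kb/n$. Generate all decisions from common uniform random variables. The procedure can then be simulated from one uniform sample of budget at most $(K+1)b$, which changes the rate by at most $(K+1)^2$. Without such a cap, a rule can concentrate around pilot points and act as a two-round design.

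**Lighter tails.** The bound on $R_{\rm ind}$ persists under $|Y-\hat Y|\le\delta$. In contrast, one round attains $\delta^2/b$ if $\mathbb E|Y-\hat Y|^m\le\delta^m$ for a fixed $m>2$. Both statements are checked in Appendix A.5.

The one-round upper bound uses $\delta$, and this cannot be avoided.

**Corollary 2.4 (One round cannot adapt).** *Fix a nontrivial rank kernel, $n$, $b$, and a one-round design that does not depend on $\delta$. For every integer $\ell\ge1$, there is $\delta\in[2^{-\ell}/b,\,1/b]$ at which every estimator has maximal risk at least $c\min\{\ell,b\}\,\delta^2/b$ over $\mathcal P_\delta$.*

## 3 Active Inference for Distance Kernels

A rank kernel jumps at a tie, whereas the Gini kernel $|y_1-y_2|$ has only a kink. To see how much smoothness independent sampling needs, consider the distance kernels
$$
h(y_1,y_2)=|y_1-y_2|^\alpha,\qquad 0<\alpha\le1 .
$$
For these kernels, we add the condition $|\hat Y|\le1$ to $\mathcal P_\delta$.

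**Theorem 3.1 (Minimax rates for distance kernels).** *If $n\ge1/\delta$, then*
$$
R_{\rm ind}\asymp\frac{\delta^2}{b}\big(1+\delta^{2\alpha}M\big),\qquad R_{\rm one}\asymp R_{\rm seq}\asymp\frac{\delta^2}{b}.
$$
*For $\alpha=1$, the uniform AIPW estimator, with $\mathbb E\hat h$ in place of $U(\hat h)$, attains $\delta^2/b$.*

The largest value of $M$ over budgets is $\delta^{-1/2}$. The worst loss from independent sampling therefore has order $1+\delta^{2\alpha-1/2}$. It stays bounded as $\delta\to0$ exactly when $\alpha\ge1/4$.

## 4 Discussion

These results delimit the possible improvements on the design of Wang et al. Over $\mathcal P_\delta$, no improvement in rate is possible for the Gini index, or for rank kernels once $b\ge1/\delta$. For rank kernels at smaller budgets, the largest improvement over independent sampling has order $M$, and two rounds achieve it.

The analysis needs continuous predictions, so it does not cover labels with only a few categories. The least favorable laws have noise levels that vary rapidly with the prediction. Smoothness assumptions on the noise could help other estimators, although Proposition 2.1 shows that they do not help AIPW. Sharp constants, and confidence intervals of optimal length when $b\delta$ is small, remain open.

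## References

- Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I. and Zrnic, T. (2023). Prediction-powered inference. *Science* 382.
- Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.
- Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50.
- Chakrabarty, D. and Seshadhri, C. (2014). An optimal lower bound for monotonicity testing over hypergrids. *Theory of Computing* 10.
- Chiba, N. and Nishizeki, T. (1985). Arboricity and subgraph listing algorithms. *SIAM J. Comput.* 14.
- Davy, L., Clémençon, S. and Laclau, C. (2026). Doing well with less! On sampling techniques for empirical pairwise loss estimation/minimization. arXiv:2606.02345.
- Eden, T., Ron, D. and Seshadhri, C. (2017). Sublinear time estimation of degree distribution moments: the degeneracy connection. *ICALP*; arXiv:1604.03661.
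- Ergün, F., Kannan, S., Kumar, R., Rubinfeld, R. and Viswanathan, M. (2000). Spot-checkers. *J. Comput. Syst. Sci.* 60.
- Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19.
- Kim, I., Wasserman, L., Balakrishnan, S. and Neykov, M. (2024). Semi-supervised U-statistics. arXiv:2402.18921.
- Ma, V. L. and Candès, E. J. (2026). Optimized labeling resource allocation for prediction-assisted inference via OPAL. arXiv:2606.03211.
- Wang, X., Huo, Y., Peng, L. and Zou, C. (2026). Learning U-statistics with active inference. *ICML*; arXiv:2605.11638.
- Zrnic, T. and Candès, E. J. (2024). Active statistical inference. *ICML*.

## A Technical proofs

### A.1 Conventions

A kernel or margin without a tuple subscript is evaluated at $I=\{1,\dots,r\}$. Put $D=D_1$, $\bar D=\max_{i\le r}D_i$, and $f_k=\mathbb E[f\mid Z_1,\dots,Z_k]$ for a kernel $f$.

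"Given the data" means given $Z_1,\dots,Z_n$. If an estimator has mean $U(f)$ given the data, its *labeling error* is its mean squared distance from $U(f)$. Its variance is then $\operatorname{Var}(U(f))$ plus its labeling error.

We use Le Cam's argument in the following form. Suppose two laws $\mathbb P_0,\mathbb P_1$ of the observations have Kullback–Leibler (KL) divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence, for all numbers $m_0,m_1$ and all estimators,
$$
\max_{j=0,1}\mathbb P_j\big(|\hat\theta-m_j|\ge|m_1-m_0|/2\big)\ge1/4. \tag{1}
$$

### A.2 Useful lemmas

**Lemma A.1 (Margins).** *For a rank kernel and $P\in\mathcal P_\delta$:*

1. *$|\Delta|\le2\,\mathbb I\{G\le\bar D\}$, and $\mathbb P(G\le t\mid Z_1)\le Ct$ for all $t\ge0$.*
2. *$\mathbb E[\phi(G)\mathbb I\{G\le\bar D\}]\le C\,\mathbb E[D\phi(D)]$ for every nondecreasing $\phi\ge0$.*
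3. *$\mathbb E\big[\mathbb P(G\le\bar D\mid Z_1)^2\big]\le C\delta^2$.*

*Proof.* Put $A_i=|\hat Y_i|$, which has density at most $2$. A sign can change only if $|\hat Y_i\pm\hat Y_j|\le D_i+D_j$, and this forces $|A_i-A_j|\le2\bar D$. Every pair contains an index other than $1$, so $\mathbb P(|A_i-A_j|\le2t\mid Z_1)\le8t$. This proves part 1.

For part 2, bound the integrand by $\sum_{i\le r}\phi(D_i)\mathbb I\{G\le D_i\}$ and condition the $i$th term on $Z_i$.

For part 3, the event $\{G\le\bar D\}$ is the union of the events $\{|A_i-A_j|\le2D_k\}$ with $i\ne j$. If $i$ or $j$ lies outside $\{1,k\}$, integrate that variable first. The conditional probability is then at most $8\mathbb E[D_k\mid Z_1]$, whose second moment is at most $64\delta^2$.

Otherwise $\{i,j\}=\{1,k\}$, and we may take $k=2$. With an independent copy $Z_2'$, the second moment of the conditional probability equals
$$
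\mathbb P\big(|A_1-A_2|\le2D_2,\ |A_1-A_2'|\le2D_2'\big).
$$
At the cost of a factor $2$, restrict to $D_2'\le D_2$. Then $A_1$ and $A_2'$ both lie within $4D_2$ of $A_2$. Given $Z_2$, this has probability at most $(16D_2)^2$. ∎

In particular, every symmetric $f$ with $|f|\le|\Delta|$ satisfies
$$
\mathbb Ef_1^2\le C\delta^2,\qquad \mathbb Ef^2\le C\delta. \tag{2}
$$
Taking $\phi=\mathbb I\{\cdot>T\}$ in part 2 gives, for every $T>0$,
$$
\mathbb P(T<G\le\bar D)\le C\min\{\delta,\delta^2/T\}. \tag{3}
$$

**Lemma A.2 (Sampling variances).** *Let $f$ be symmetric and square integrable, and put $o_k=\binom rk\binom{n-r}{r-k}/\binom nr$.*

1. *$\operatorname{Var}(U(f))\le C(\mathbb Ef_1^2/n+\mathbb Ef^2/n^2)$.*
2. *For $\pi>0$, the estimator $H_\pi(f)$ has mean $U(f)$ given the data, and labeling error*
$$
\sum_{k=1}^r o_k\,\mathbb E\Big[f_k^2\Big(\prod_{i\le k}\frac1{\pi(X_i)}-1\Big)\Big]. \tag{4}
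$$
*If $\pi\ge\rho b/n$, this is at most $\frac{r^2}{n}\mathbb E[f_1^2(1/\pi-1)]+C_\rho\,\mathbb Ef^2/b^2$.*
3. *Let $\omega\ge0$ be a symmetric function of $X_1,\dots,X_r$, positive wherever $f\ne0$, with $\mathbb E\omega\le\bar\omega$. There is a one-round design of budget $b/2$ and an estimator with mean $U(f)$ given the data whose labeling error is at most $(2r\bar\omega/b)\,\mathbb E[f^2/\omega]$, where $0/0=0$.*

*Proof.* The number $o_k$ is the probability that two uniform tuples share exactly $k$ units, so $o_k\le\binom rk(r/n)^k$. Part 1 follows from Hoeffding's formula $\operatorname{Var}(U(f))=\sum_{k\ge1} o_k\operatorname{Var}(f_k)$.

Given the data, the weights of $I$ and $I'$ in $H_\pi(f)$ have mean one and covariance $\prod_{i\in I\cap I'}\pi(X_i)^{-1}-1$. Conditioning on the shared units gives (4). Each term with $k\ge2$ is at most $C\,\mathbb Ef^2/(\rho b)^k$, which proves part 2.

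For part 3, select tuples independently with probabilities
$$
s_I=\min\Big\{1,\ \frac{b\,\omega_I}{2r\bar\omega\binom nr}\Big\},
$$
and label their members. The expected cost is at most $b/2$. The estimator $\binom nr^{-1}\sum_{I\text{ selected}}f_I/s_I$ has labeling error $\binom nr^{-1}\mathbb E[f^2(1/s-1)]$, which obeys the stated bound. ∎

**Reference laws.** The lower bounds use the following construction. Let $h$ be a nontrivial rank kernel, and fix covariates $w_1,\dots,w_r$ witnessing this. The hyperplanes $y_i=\pm y_j$ cut $\mathbb R^r$ into open chambers on which $h$ is constant. Thus $h$ jumps across a facet shared by two chambers.

After renumbering, the relative interior of that facet contains a point with coordinates $y_i=s_ia_i$, where $s_i\in\{\pm1\}$, $a_1=a_2$, and $a_2,\dots,a_r$ are positive and distinct. Only the signs and the order of the $a_i$ matter, so we take the $a_i$ to be multiples of $4$.

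A unit of *type $i$* has
$$
W=w_i,\qquad \hat Y=s_i(a_i+V),\qquad Y=s_i(a_i+V'),
$$
with $V\in[0,1)$ and $|V'-V|\le1$. Types 1 and 2 form the *foreground* and have probability $\kappa\le1/4$ each. The remaining *background* units follow a mixture of types $3,\dots,r$, with $V'=V$ uniform. If $r=2$, the background is an extra type with $w_3=w_1$, $s_3=1$ and $a_3=a_1+4$.

Consider a tuple with one unit of type 1, one of type 2, and $r-2$ background units. Its kernel value depends on $V_1',V_2'$ only through their order. Let $J$ be the value at $V_1'>V_2'$ minus the value at $V_1'<V_2'$, averaged over the background units.

For $r=2$, $J$ is the jump across the facet. For $r>2$, $J$ is a homogeneous polynomial in the mixture weights, and the coefficient of their product is $(r-2)!$ times that jump. We can therefore fix the weights so that $J\ne0$. The constant $\kappa$ will be taken small in terms of $J$ and $r$.

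If the two foreground units share the same $(w,s)$, the corresponding difference is zero by symmetry of $h$. In particular $(w_1,s_1)\ne(w_2,s_2)$, so the type and $V$ are functions of $X$. In all laws below, $V'$ has a density, so ties have probability zero.

For distance kernels, simply take $\hat Y=V$ uniform on $[0,1)$ and $Y=V'$.

For dyadic $t\in\{1,\frac12,\frac14,\dots\}$, a *cell* is an interval $[jt,(j+1)t)\subset[0,1)$ with $j$ an integer.

**Lemma A.3 (Sequential designs).** *For nontrivial rank kernels and for distance kernels, $R_{\rm seq}\ge c\delta^2/b$.*

*Proof.* We construct laws $P_u\in\mathcal P_\delta$ with a common law of $X$, in which certain units are perturbed independently with probability $u$. Put $u_\pm=\frac12\pm\frac1{8\sqrt b}$. Each queried label contributes KL divergence at most
$$
\frac{(u_+-u_-)^2}{u_-(1-u_-)}\le\frac1{3b}.
$$
By the chain rule, the transcripts of any sequential design have divergence at most $1/3$. By (1), it suffices to show $|\theta^*(u_+)-\theta^*(u_-)|\ge c\delta/\sqrt b$.

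*Rank kernels.* Choose a dyadic $t\in[\delta,2\delta)$. For type 1, let $V$ be uniform on the union of the first quarters of the cells. For type 2, use the second quarters. The density of $\hat Y$ is then at most $1$. With probability $u$, a type-1 unit has $V'=V\pm t/2$ with a fair sign. All other units have $V'=V$.

The derivative of $\theta^*(u)$ is $r\kappa$ times the mean change in $h$ caused by perturbing a type-1 first argument. Split according to the other $r-1$ units.

- If they contain no foreground unit, or exactly one and it has type 1, the change is zero.
- With probability $(r-1)\kappa(1-2\kappa)^{r-2}$, they contain exactly one foreground unit and it has type 2. The order changes exactly when the two units share a cell and the perturbation is upward. The mean change is $Jt/2$.
- With probability at most $2r^2\kappa^2$, they contain two or more foreground units. A change requires $V_1$ to lie within $t/2$ of one of their values $V'$, which has probability at most $4rt$. The change is at most $2$ in absolute value.

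For small $\kappa$, the second case dominates. The derivative then has constant sign and magnitude at least $ct$, as required.

*Distance kernels.* With probability $u$, a unit with $V>1/2$ has $V'=V+\delta$. Otherwise $V'=V$. Pairs below $1/2$ contribute a constant to $\theta^*(u)$. Pairs above $1/2$ contribute a function of $u(1-u)$, which agrees at $u_+$ and $u_-$. The remaining pairs contribute an affine function of $u$ with slope at least $c\delta$, because $(v+\delta)^\alpha-v^\alpha\ge\alpha2^{\alpha-1}\delta$ for $0\le v\le1$. ∎

For the next lemma, take $V$ uniform on $[0,1)$ for every type. This fixes one law of $X$, the same for all $t$ and $\delta$.

The *left group* of a cell consists of the type-1 units with $V$ in its left half. Its *right group* consists of the type-2 units with $V$ in its right half. For distance kernels, drop the condition on types. A cell is *covered* if both its groups contain a labeled unit. We put $\alpha=0$ for rank kernels.

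**Lemma A.4 (Covered cells).** *Let $t\ge\delta$ be dyadic, and let $\mathcal Q$ be a fixed set of at least half the cells of length $t$. Suppose a one-round design covers at most $N>0$ cells of $\mathcal Q$ in expectation. Then every estimator has maximal risk at least*
$$
c\,\delta^2t^{2\alpha}\min\Big\{\frac{\delta^2}{t^2},\frac1N\Big\}-C\delta^2t .
$$

*Proof.* Give each group of each cell in $\mathcal Q$ a bit. Units in a group with bit $1$ have $V'=V\pm t$, with independent fair signs. All other units have $V'=V$. We compare bit assignments using the same covariates and signs.

*Step 1: one cell.* Fix the bits outside a cell, and let $\theta_{jk}$ be the target when its two bits are $(j,k)$. We claim that
$$
|\theta_{jk}-\theta_{j'k'}|\le Ct^2,\qquad |\theta_{11}-\theta_{10}-\theta_{01}+\theta_{00}|\ge ct^{2+\alpha}, \tag{5}
$$
and that the sign of the mixed difference is the same for all cells and all other bits.

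For rank kernels, a change requires a unit in one of the two groups and another foreground unit whose $V$ is within $2t$ of it. This has probability $O(t^2)$, which proves the first bound.

The mixed difference of $h$ vanishes unless the tuple meets both groups. Each group has probability $\kappa t/2$. For one unit from each group, $0<V_2-V_1<t$. Hence $\mathbb P(V_1'>V_2')$ equals $0,\frac12,\frac12,\frac14$ at the bits $00,10,01,11$. Tuples whose other units are all background therefore contribute
$$
-\tfrac34J\,r(r-1)(\kappa t/2)^2(1-2\kappa)^{r-2}.
$$
Tuples with a third foreground unit contribute at most $4r(r-1)(r-2)(\kappa t/2)^2\cdot2\kappa$ in absolute value. For small $\kappa$, the first contribution dominates, which proves the claim.

For distance kernels, we use
$$
\big||x+z|^\alpha-|x|^\alpha\big|\le\min\{|z|^\alpha,\ |z||x|^{\alpha-1}\}. \tag{6}
$$
Changing the bits changes $h$ by at most $4t|V_1-V_2|^{\alpha-1}$, and only if one unit lies in the cell. Integration gives the first bound in (5).

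A pair meets both groups with probability $t^2/2$. Its distance $v\in(0,t)$ then has the same law as $t-v$. Put $e_k=\mathbb E(kt+v)^\alpha$. The mean kernel value is $e_0$ at the bits $00$, is $(e_0+e_1)/2$ at $10$ and $01$, and is $e_0/2+(e_1+e_2)/4$ at $11$. By concavity, its mixed difference satisfies
$$
\tfrac14\big[(e_2-e_1)-2(e_1-e_0)\big]\le-\tfrac14(e_1-e_0)\le-\tfrac14(2^\alpha-1)t^\alpha .
$$
This completes the proof of (5).

*Step 2: two priors.* Put $\nu=\delta^2/(32t^2)$. Draw the bit pairs independently across $\mathcal Q$, with probabilities
$$
\mathbb P(11)=\lambda,\qquad \mathbb P(10)=\mathbb P(01)=\nu-\lambda,\qquad \mathbb P(00)=1-2\nu+\lambda .
$$
The two priors use $\lambda=\nu/2$ and $\lambda=\nu/2+\gamma$, where
$$
\gamma^2=\min\{\nu^2/4,\ \nu/(14N)\}.
$$
Under both, each single bit is $\mathrm{Ber}(\nu)$. The prior mean of $\mathbb E(Y-\hat Y)^2$ is at most $\nu t^2$. By Markov's inequality, the law lies in $\mathcal P_\delta$ with probability at least $31/32$.

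Let $m_0,m_1$ be the prior means of $\theta^*$. Switching one cell from the first prior to the second changes the mean by $\gamma$ times an averaged mixed difference. Switching the cells in turn and using (5) gives
$$
S:=|m_1-m_0|\ge c\gamma t^{1+\alpha}.
$$
Resampling a cell changes its bits with probability at most $4\nu$. By (5) and the Efron–Stein inequality, the variance of $\theta^*$ under either prior is at most $Ct^{-1}\nu t^4\le C\delta^2t$.

*Step 3: information.* The pool and the labeled set are independent of the bits, because the design has one round. Reveal the bit of every group containing a labeled unit. The observed labels can be generated from these bits, so this can only increase the divergence.

An uncovered cell has the same revealed law under both priors. A covered cell contributes KL divergence at most its $\chi^2$ divergence, which is
$$
\gamma^2\Big(\frac6\nu+\frac1{1-3\nu/2}\Big)\le\frac{7\gamma^2}{\nu}.
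$$
The total divergence is at most $7N\gamma^2/\nu\le1/2$.

By (1), for one prior $j$, there is an event of probability at least $1/4-1/32>1/5$ on which the law lies in $\mathcal P_\delta$ and $|\hat\theta-m_j|\ge S/2$. On this event,
$$
(\hat\theta-\theta^*)^2\ge S^2/8-(\theta^*-m_j)^2 .
$$
The maximal risk is therefore at least $S^2/40-C\delta^2t$. Substituting $\gamma$ and $\nu$ proves the lemma. ∎

### A.3 Proof of Proposition 2.1

The event $|\hat Y_1+\hat Y_2|<\delta$ has probability at least $\delta$, and conditional probability at most $2\delta$ given either prediction. By Markov's inequality, $\mathbb P(\pi(X)>8b/n)\le1/8$. Hence, with probability at least $\delta/2$, this event holds and both sampling probabilities are at most $8b/n$.

Given such predictions, $\Delta^2=1$ with probability $1/4$. Keeping only the term $k=2$ in (4), the labeling error is at least
$$
\frac2{n^2}\cdot\frac\delta8\Big(\frac{n^2}{64b^2}-1\Big)\ge\frac{3\delta}{1024\,b^2}\ge\frac{\delta}{400\,b^2}.\qquad∎
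$$

### A.4 Proof of Theorem 2.2

Each anchor costs at most $r$ labels, so the expected additional cost is at most $npr=\epsilon b$. Put
$$
\eta=\min\{\delta,1/b\},\qquad \Delta^{\rm near}=\Delta\,\mathbb I\{G\le T\},\qquad \Delta^{\rm far}=\Delta-\Delta^{\rm near},
$$
and let $B$ be the last term of $\widehat U$.

*Near tuples.* A tuple with $\Delta_I^{\rm near}\ne0$ has exactly one leader $i$, and it belongs to $\mathcal N_i$ by Lemma A.1. Thus $B$ has mean $U(\Delta^{\rm near})$ given the data. Together with Lemma A.2, this proves unbiasedness.

Define $\mathcal N_i$ for every unit, and put $q_i=|\mathcal N_i|/\binom{n-1}{r-1}$. Given the data, the contributions of the units to $B$ are independent. So the labeling error of $B$ is at most $4r^2\mathbb Eq_1^2/(np)$.

Given $Z_1$, the variable $q_1$ is a $U$-statistic of order $r-1$ with an indicator kernel. Its mean $\bar q$ is at most $C\min(D_1,T)$. By Hoeffding's variance bound, its variance is at most $\bar q(r-1)/(n-1)$. Therefore
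$$
\mathbb E\big(B-U(\Delta^{\rm near})\big)^2\le\frac C{\epsilon b}\Big(\eta^2+\frac\eta n\Big). \tag{7}
$$

*Far tuples.* Let $e=\mathbb E[\Delta^{\rm near}\mid Z_1]$. By (2), both $\|g\|_2$ and $\|e\|_2$ are at most $C\delta$, and in particular $\mathcal V(\pi)\le C\delta^2/b$. Lemma A.1 also gives $|e|\le CT$, so $\|e\|_2\le C\eta$. It follows that $\mathbb E|(g-e)^2-g^2|\le C\delta\eta$.

By (3), $\mathbb E(\Delta^{\rm far})^2\le C\delta b\eta$. The first projection of $\Delta^{\rm far}$ is $g-e$, so Lemma A.2 yields
$$
\mathbb E\big(H_\pi(\Delta^{\rm far})-U(\Delta^{\rm far})\big)^2\le\mathcal V(\pi)+C\delta\eta/b. \tag{8}
$$
The two estimators are independent given the data. Adding (7) and (8) proves the variance bound.

Finally, $\widehat U-U^\pi_{\rm AIPW}=B-H_\pi(\Delta^{\rm near})$, and both terms have mean $U(\Delta^{\rm near})$ given the data. By (7), the first has labeling error at most $C/(\epsilon b^3)$. Since $|e|\le CT$ and $\mathbb E(\Delta^{\rm near})^2\le CT$, Lemma A.2 bounds that of the second by $C/b^3$. ∎

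### A.5 Proof of Theorem 2.3

**Upper bounds.** Since $\mathbb E\hat h$ is known, it suffices to estimate $\mathbb E\Delta$. By (2), Lemma A.2 and $n\ge\max\{b,1/\delta\}$, every symmetric $f$ with $|f|\le|\Delta|$ has $\operatorname{Var}(U(f))\le C\delta^2/b$. Only bias and labeling error remain to be bounded.

*Independent sampling.* The estimate $0$ has squared error $(\mathbb E\Delta)^2\le C\delta^2$. With $\pi=b/n$, the estimate $H_\pi(\Delta)$ has labeling error at most $C(\delta^2/b+\delta/b^2)$. The smaller of these bounds is at most $C(1+M)\delta^2/b$.

*Two rounds.* Use $\widehat U-U(\hat h)$ from Theorem 2.2, with $\pi=b/(2n)$ and $\epsilon=1/2$.

*One round.* Split $\Delta$ into near and far parts at $T=\delta M$. Apply part 3 of Lemma A.2 to $\Delta^{\rm near}$ with
$$
\omega=\frac{\mathbb I\{G\le T\}}{\max(G,\delta)} .
$$
Since $\mathbb P(G\le t)\le Ct$, summing over dyadic ranges of $G$ gives $\mathbb E\omega\le C\log(2+M)$. By part 2 of Lemma A.1,
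$$
\mathbb E[(\Delta^{\rm near})^2/\omega]\le C\,\mathbb E[D\max(D,\delta)]\le C\delta^2 .
$$
The labeling error of the near part is thus at most $C\delta^2\log(2+M)/b$.

If $b\le\delta^{-1/2}$, then $T=\delta b$ and we omit the far part. By (3), the resulting bias is at most $C\delta/b$. If $b>\delta^{-1/2}$, then $T=1/b$ and we add $H_\pi(\Delta^{\rm far})$ with $\pi=b/(2n)$. By (8), its labeling error is at most $C\delta^2/b$.

**Lower bounds.** Lemma A.3 gives the bound $c\delta^2/b$ for every class. Consequently, a second lower bound of the form $A-C\delta^2/b$ implies the bound $c'(A+\delta^2/b)$. We may also assume $M\ge16$, since Lemma A.3 suffices otherwise. In particular $\delta\le1/b$.

*Independent sampling.* Choose a dyadic $t\in[\delta,2\delta)$. For at least half the cells, the expected number of labeled units in the two groups is at most $2bt$. Let $\mathcal Q$ consist of these cells.

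The pairs $(X_i,\xi_i)$ are i.i.d. So the probability of covering a cell is at most the product of its two expected group counts, which is at most $b^2t^2$ on $\mathcal Q$. Lemma A.4 with $N=b^2t$ gives the lower bound
$$
c\,\delta^{2+2\alpha}\min\Big\{1,\frac1{\delta b^2}\Big\}-C\delta^3\ \ge\ c\,\frac{\delta^2}{b}\,\delta^{2\alpha}M-C\frac{\delta^2}{b}. \tag{9}
$$
With $\alpha=0$, this proves the claim for $R_{\rm ind}$.

*One round.* A set of $k$ points in $[0,1)$ meets both halves of at most $k$ dyadic intervals, counted over all lengths. Indeed, each such interval is the smallest dyadic interval containing some pair of consecutive points. Hence the expected numbers of covered cells, summed over all lengths, total at most $b$.

The range $[\delta,\delta M^{1/4}]$ contains $\ell\asymp\log M$ dyadic lengths. For one of them, $t$, the expected number of covered cells is at most $b/\ell$. This length satisfies
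$$
t\le\delta M\le\frac1b,\qquad \frac{\delta^2}{t^2}\ge M^{-1/2}\ge\frac{\sqrt M}{b}\ge\frac{c\ell}{b}.
$$
Lemma A.4, with all cells in $\mathcal Q$, gives the bound $c\ell\delta^2/b-C\delta^2/b$, as required.

Every law used for rank kernels has symmetric errors given $X$, and no lower bound used $n\ge1/\delta$. ∎

**Lighter tails.** The laws used for $R_{\rm ind}$ have $D\le2\delta$, so running that argument at $\delta/2$ covers the condition $D\le\delta$. If $\mathbb ED^m\le\delta^m$ with $m>2$, apply part 3 of Lemma A.2 to $\Delta$ with $\omega=\max(G,\delta)^{1-m}$. Lemma A.1 gives $\mathbb E\omega\le C_m\delta^{2-m}$ and $\mathbb E[\Delta^2/\omega]\le C\delta^m$. The labeling error is therefore at most $C_m\delta^2/b$.

### A.6 Proof of Corollary 2.4

The range $[2^{-\ell}/b,1/b]$ contains at least $\ell$ dyadic lengths. By the counting argument above, one of them, $t$, has at most $b/\ell$ covered cells in expectation. Lemma A.4 with $\delta=t$ gives the lower bound $c\delta^2\min\{1,\ell/b\}-C\delta^2/b$. Lemma A.3 absorbs the negative term. ∎

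### A.7 Proof of Theorem 3.1

Lemma A.3 and the argument leading to (9) give the lower bounds.

For the upper bounds, put $d=|\hat Y_1-\hat Y_2|$ and $\omega=d^{\alpha-1}$. Given either unit, $d$ has density at most $2$ on $[0,2]$, so $\mathbb E[\omega\mid Z_1]\le C$. By (6),
$$
|\Delta|\le F:=2\bar D\max(\bar D,d)^{\alpha-1}\le2\bar D\omega .
$$
Consequently,
$$
\mathbb E[F^2/\omega]\le C\delta^2,\qquad \mathbb E\big[\mathbb E[F\mid Z_1]^2\big]\le C\delta^2, \tag{10}
$$
where the second bound follows from the first by conditional Cauchy–Schwarz.

We need one further estimate. For $0<\beta\le2$ and $0<\beta'\le\min\{\beta,1/2\}$,
$$
\mathbb E\big[\bar D^2\max(\bar D,d)^{\beta-2}\big]\le C\delta^{1+\beta'}. \tag{11}
$$
The integrand is nondecreasing in $\bar D$, so the left side is at most $4\,\mathbb E\int_0^2D^2\max(D,x)^{\beta-2}dx$. If $D\le2$, replacing $\beta$ by $\beta'$ costs a constant factor, and the integral is at most $CD^{1+\beta'}$. If $D>2$, the integral is at most $2D^2$. Jensen's inequality now gives (11).

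Put $\alpha'=\min\{\alpha,1/4\}$. Then (11) gives $\mathbb EF^2\le C\delta^{1+2\alpha'}\le C\delta$. With (10) and Lemma A.2, every symmetric $f$ with $|f|\le F$ has $\operatorname{Var}(U(f))\le C\delta^2/b$.

*One round.* Part 3 of Lemma A.2 and (10) give labeling error at most $C\delta^2/b$.

*Independent sampling, $b\ge\delta^{-1/2}$.* With $\pi=b/n$, the labeling error of $H_\pi(\Delta)$ is at most
$$
C\Big(\frac{\delta^2}b+\frac{\delta^{1+2\alpha'}}{b^2}\Big)=C\frac{\delta^2}b\big(1+\delta^{2\alpha'}M\big).
$$

*Independent sampling, $b<\delta^{-1/2}$.* Here we linearize. Put
$$
L_{ij}=h(Y_i,\hat Y_j)-h(\hat Y_i,\hat Y_j),\qquad L_i=\frac1{n-1}\sum_{j\ne i}L_{ij},
$$
and estimate $\mathbb E\Delta$ by $(2/b)\sum_i\xi_iL_i$, with $\pi=b/n$. Given the data, its mean is $U(\Lambda)$ for $\Lambda=L_{12}+L_{21}$. By (6), $|L_{12}|+|L_{21}|\le F$. The labeling error is at most
$$
\frac4b\,\mathbb EL_1^2\le\frac Cb\Big(\delta^2+\frac\delta n\Big)\le\frac{C\delta^2}b .
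$$

The remainder $\Delta-\Lambda$ is a mixed second difference of $|x|^\alpha$. By (6), its absolute value is at most $2\bar D^\alpha$. When $d\ge4\bar D$, bounding the second derivative shows that it is also at most $\bar D^2(d/2)^{\alpha-2}$. Hence
$$
|\Delta-\Lambda|\le C\bar D^2\max(\bar D,d)^{\alpha-2}.
$$
By (11), the squared bias is at most $C\delta^{2+2\alpha'}=C(\delta^2/b)\,\delta^{2\alpha'}M$.

In both ranges the risk is at most $C(\delta^2/b)(1+\delta^{2\alpha'}M)$. This is the stated rate when $\alpha\le1/4$. When $\alpha>1/4$, it is $O(\delta^2/b)$, because $\delta^{1/2}M\le1$.

Finally, if $\alpha=1$, then $\mathbb E\Delta^2\le4\delta^2$. Lemma A.2 then gives the rate $\delta^2/b$ for uniform AIPW at every budget. ∎
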